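# Checking the missingness model in randomized experiments: sharp smoothness thresholds for honest and efficient covariate adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adjustment with complete trial data is valid whatever working models are used. When outcomes are missing at random, the usual guarantees need a correct model or enough smoothness. We determine when the missingness model can be checked instead of assumed. We consider bounded outcomes, response probabilities bounded away from zero, and outcome regressions that are Hölder smooth of known order $s$ in $d$ bounded continuous covariates, within each of finitely many covariate missingness patterns. We ask for an interval with uniform asymptotic coverage over all such missingness mechanisms and all covariate distributions, which also equals the efficient Wald interval to first order whenever a logistic working model is correct. If efficiency is required for all square-integrable covariate densities, such an interval exists if and only if $s>d/4$. If it is required for all covariate distributions, the condition is $s>d/3$. By comparison, root-$N$ length under every missingness mechanism is known to need $s\ge d/2$. For $s>d/4$ we also construct an interval with the same coverage and no working model. It is efficient whenever the covariate density is bounded above and below and the response probability has any Hölder smoothness $\beta>\max(0,d/2-s)$, which need not be known.

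## 1. Covariate adjustment with missing data: a review and open questions

Consider a trial with $N$ independent and identically distributed units. A unit has treatment $Z\in\{0,1\}$, potential outcomes $Y(1),Y(0)\in[0,1]$, and an indicator $R$ that $Y=Y(Z)$ is observed. Let $X$ collect its observed baseline information, including which covariates are missing. We observe $O=(X,Z,R,RY)$ and target $\tau=E\{Y(1)-Y(0)\}$.

**Assumption 1.**

1. $Z\perp\{X,Y(1),Y(0)\}$, with known $e_z=\mathbb P(Z=z)\in(0,1)$.
2. $R\perp\{Y(1),Y(0)\}\mid(X,Z)$.
3. $p_z(x)=\mathbb P(R=1\mid X=x,Z=z)$ is bounded away from zero.

Zhao, Ding and Li (2023) studied this design under a logistic model for $p_z$. They showed that propensity score weighting never loses precision relative to unadjusted inverse probability weighting, that regression adjustment can, and that missingness indicators let partially observed covariates contribute. Their theorems need the logistic model to be correct. Doubly robust estimators with efficiency guarantees (Tan 2010; Rotnitzky et al. 2012) need one of two parametric models to be correct. In each case the analyst must rely on a model, which a trial with complete data does not require.

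Some restriction is unavoidable (Robins and Ritov 1997). A natural one is that $\mu_z(x)=E\{Y(z)\mid X=x\}$ has smoothness $s$ in the $d$ continuous covariates. The known theory is as follows.

- If $p_z$ has smoothness $\beta$, uniform root-$N$ estimation needs $s+\beta\ge d/2$ (Robins et al. 2009). Efficient estimation is possible if $s+\beta>d/2$ and the covariate density is bounded above and below (Liu et al. 2017). The coverage of the resulting interval rests on the assumed value of $\beta$.
- Intervals that condition on the design need no assumption on $p_z$, but root-$N$ length then requires $s\ge d/2$ (Armstrong and Kolesár 2021).
- Without smoothness, the product-rate condition of Chernozhukov et al. (2018) can sometimes be refuted but cannot be confirmed (Liu, Mukherjee and Robins 2023).

Three questions arise for $s<d/2$. (i) Can one interval cover under every missingness mechanism and lose no precision when the working model happens to be right? (ii) How much outcome smoothness does this take? (iii) Can the working model be dropped? Section 2 answers the first two and Section 3 the third. Table 1 summarizes the answers.

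**Table 1.** Existence of an interval that covers for all $s$-smooth outcome regressions under Assumption 1 and is efficient at the laws listed.

| Missingness where efficiency is required | Covariate law there | Condition |
|---|---|---|
| logistic model | arbitrary | if and only if $s>d/3$ |
| logistic model | density in $L^r$, $1<r<2$ | if and only if $s>d(3-r)/(8-2r)$ |
| logistic model | density in $L^2$ | if and only if $s>d/4$ |
| $\beta$-smooth, $\beta>0$, uniformly | density bounded above and below | yes if $s>d/4$ and $s+\beta>d/2$; no if $s\le d/4$ or $s+\beta<d/2$ |

The necessity of $s+\beta\ge d/2$ is due to Robins et al. (2009). The other entries are proved here.

The proofs build on several earlier ideas. Widening a confidence set by an estimated quadratic error goes back to work on adaptive confidence balls (Robins and van der Vaart 2006). Our kernel is a local polynomial version of the flattening device of Diakonikolas and Kane (2016), combined across scales as in Do Ba et al. (2011). The lower bounds combine the random-sign perturbations of Ingster (1993) and Robins et al. (2009) with the heavy and light cells used in closeness testing (Batu et al. 2013; Chan et al. 2014). Section 3 uses undersmoothed fits on separate samples, following Newey and Robins (2018).

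## 2. Honest inference with a working missingness model

### 2.1. Honesty and efficiency

Write $X=(G,W)\in\mathcal X=\mathcal G\times[0,1]^d$, with $\mathcal G$ finite and $d\ge1$ fixed. The label $G$ records the covariate missingness pattern and any discrete covariates. The vector $W$ lists the observed continuous covariates, padded with independent uniform noise for patterns with fewer than $d$ of them. Thus $X$ carries the same information as the missingness indicator method, and the covariates may be missing not at random.

Let $F$ be the law of $X$, let $\|\cdot\|_F$ be the $L^2(F)$ norm, and let $\lambda$ be the uniform law on $\mathcal X$. For $1<r\le2$, let $\mathcal F_r$ contain the laws with a density in $L^r(\lambda)$. Let $\mathcal F_1$ contain all laws. Define
$$s_r=d\,\frac{3-r}{8-2r},\qquad\text{so that } s_1=d/3\text{ and }s_2=d/4.$$

Fix $s>0$ and put $m=\lceil s\rceil-1$. The class $\mathcal H(s,L)$ contains the functions whose partial derivatives in $w$ of order at most $m$ are bounded by $L$, with those of order $m$ being $(s-m)$-Hölder with constant $L$. Let $\mathcal P(s,L)$ contain the laws satisfying Assumption 1 with $\mu_z\in\mathcal H(s,L)$ and $p_z\ge1/L$. This class leaves $F$ free, and $p_z$ may be any measurable function obeying the bound.

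Fix $\alpha\in(0,1/2)$. An interval $\mathcal I_N$ is **$s$-honest** if
$$\liminf_{N\to\infty}\ \inf_{P\in\mathcal P(s,L)}P(\tau\in\mathcal I_N)\ge1-\alpha\qquad\text{for every }L.$$

Let $D_z=1(Z=z)R$, $\pi_z=e_zp_z$ and $\omega_z=1/\pi_z$. The augmented weighting score is
$$\psi(O;\mu,\omega)=\sum_{z=0}^1(2z-1)\big[\mu_z(X)+D_z\omega_z(X)\{Y-\mu_z(X)\}\big].$$
Write $\psi$ for the score at the true functions, $v=\operatorname{var}(\psi)$, and $c_\alpha$ for the $1-\alpha/2$ normal quantile. An interval is **efficient at $P$** if its endpoints equal
$$N^{-1}\sum_{i=1}^N\psi(O_i)\pm c_\alpha(v/N)^{1/2}+o_P(N^{-1/2}).$$

The variance $v$ is the semiparametric bound whether or not the missingness model is known (Robins, Rotnitzky and Zhao 1994; Hahn 1998). When the logistic model holds, an efficient interval is therefore asymptotically no longer than the Wald interval of any of the three estimators of Zhao, Ding and Li (2023).

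### 2.2. An upper confidence bound for the bias

For fixed fits $\hat\mu,\hat\omega$, Assumption 1 gives
$$E\psi(O;\hat\mu,\hat\omega)-\tau=\sum_z(2z-1)E\big[\xi_z\{\mu_z(X)-\hat\mu_z(X)\}\big],\qquad \xi_z=D_z\hat\omega_z(X)-1. \tag{1}$$
The *mark* $\xi_z$ is observed, and has conditional mean zero when the weights are right. We bound (1) by measuring how well the mark can be predicted from $X$ at each scale.

Let $t=\lceil\log N\rceil$. Write $\tilde O$ and $\tilde O_P$ for orders up to a fixed power of $t$.

At level $j$, divide each cube of $\mathcal X$ into dyadic cells of side $2^{-j}$, giving $k_j=|\mathcal G|2^{jd}$ cells. For a cell $A$ with lower corner $w_A$, let $u_A(x)$ list the $q$ monomials in $2^j(w-w_A)$ of degree at most $m$, multiplied by $q^{-1/2}1(x\in A)$. Stack these vectors into $u_j(x)$, so that $|u_j(x)|\le1$. A *level-$j$ polynomial* is a function $\theta^{\mathsf T}u_j$, with coefficient blocks $\theta_A$.

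Take a starting level $j_0$, an auxiliary sample $X'_1,\dots,X'_n$, and a marked sample $(X_i,\xi_i)_{i=1}^n$ with $|\xi_i|\le t^2$. Define
$$M_j=I+\sum_{i=1}^nu_j(X_i')u_j(X_i')^{\mathsf T},\qquad K_j(x,x')=u_j(x)^{\mathsf T}M_j^{-1}u_j(x').$$
Let $\hat Q_j$ and $\hat V_j$ be the averages over $i\ne i'$ of $\xi_i\xi_{i'}K_j(X_i,X_{i'})$ and $K_j(X_i,X_{i'})^2$, respectively. Put
$$\Delta_j^2=2n|\hat Q_j|+2t^6\{(2\hat V_j)^{1/2}+t^2/n\}.$$
With $J$ the least integer such that $2^{Jd}\ge N^2$, the *imbalance bound* is
$$B=\sum_{j=j_0}^J2^{-js}\min\{t^2,(1+k_j/n)^{1/2}\Delta_j\}+t^22^{-Js}. \tag{2}$$

The sum extends to about $N^2$ cells. Beyond $N$ cells one cannot estimate the missingness mechanism cell by cell. Pairs of units that share a cell can nevertheless show that the weights are nearly right on average. This is what allows $s<d/2$.

### 2.3. The interval and its asymptotic theory

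Take any rule that fits $p_z$ from the values of $(X,Z,R)$. Its fitted weights are $\min\{t,1/(e_z\hat p_z)\}$.

**Algorithm 1.**

1. Set aside three folds of size $n=\lfloor N/t\rfloor$. The remaining $N'$ units form the main sample. Let $j_0=\lfloor(\log_2N)/(2s+d)\rfloor$.
2. On fold 1, fit weights $\hat\omega_z$. Among the units of that fold with $D_z=1$, fit $\hat\mu_z$ by least squares over level-$j_0$ polynomials with $\max_A|\theta_A|\le t$.
3. Compute $B_z$ from (2), with fold 2 as the auxiliary sample and marks $D_z\hat\omega_z(X)-1$ on fold 3.
4. Refit the weights on all $N$ units. Clip them pointwise to within $tN^{-1/2}$ of $\hat\omega_z$, and call the result $\tilde\omega_z$.
5. Over the main sample, let $\hat\tau$ be the mean of $\psi(O;\hat\mu,\tilde\omega)$ and $\hat v$ the sample variance of $\psi(O;\hat\mu,\hat\omega)$. Report
$$\hat\tau\pm\big\{c_\alpha(\hat v/N')^{1/2}+t^{-1}N^{-1/2}+t^4(B_1+B_0)\big\}. \tag{3}$$

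Call a parametric model $p_z(x;\gamma)$ *correct and regular* at $P$ if three conditions hold: it contains the truth; its fitted coefficient is root-$N$ consistent; and $1/p_z(x;\gamma)$ has first and second derivatives in $\gamma$ that are bounded near the true value, uniformly in $x$. A correct logistic model with bounded regressors, fitted by maximum likelihood, qualifies once redundant regressors are removed.

**Theorem 1.** Let $s>0$, $r\in[1,2]$, and let $\mathcal I_N$ be the interval (3).

(i) For every fitting rule, $\mathcal I_N$ is $s$-honest.

(ii) Let $P\in\mathcal P(s,L)$ have $F\in\mathcal F_r$. Suppose the fold-1 fit has error $O_P(N^{-\delta})$ in $L^\infty(F)$ for some $\delta>d/(4s+2d)$. If $s>s_r$, then $\mathcal I_N$ is efficient at $P$. If $s\le s_r$, its length is $\tilde O_P(N^{-s/(2s_r)})$.

(iii) Let $P$ satisfy Assumption 1 with $F\in\mathcal F_r$, and let the rule fit a parametric model that is correct and regular at $P$. Then the conclusions of (ii) hold with no smoothness condition on $\mu_z$.

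Theorem 1 has two implications when $s>s_r$. First, the protection in (i) has no first-order cost. Under a correct logistic model the interval is valid and efficient for any bounded outcome. If the model is wrong, the interval still covers as long as the outcome regressions are $s$-smooth.

Second, the condition on $\delta$ is the usual product-rate condition, but here it affects only the length. If a flexible learner fails to meet it, coverage is retained. The bounds $B_z$ use no outcome values, so they can be computed before the outcomes are examined.

### 2.4. Sharpness of the thresholds

**Theorem 2.** Let $\mathcal I_N$ be any $s$-honest interval.

(i) Let $P\in\mathcal P(s,L)$ have $F\in\mathcal F_2$ and binary $Y(1)$. Suppose $p_1\le1-\epsilon$ and $\epsilon\le\mu_1\le1-\epsilon$ for some $\epsilon>0$. Then, for every $C$,
$$\liminf_NP\big(|\mathcal I_N|>CN^{-2s/d}\big)\ge1-2\alpha.$$

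(ii) Fix $r\in[1,2]$ and $p\in(0,1)$. Let $P_F$ be the law under which $X,Z,R,Y(1),Y(0)$ are independent, with $X\sim F$, $R\sim\mathrm{Bernoulli}(p)$ and $Y(z)\sim\mathrm{Bernoulli}(1/2)$. There is a fixed $F\in\mathcal F_r$ such that, for every $C$,
$$\limsup_NP_F\big(|\mathcal I_N|>CN^{-s/(2s_r)}\big)\ge1-2\alpha.$$

An efficient interval has length $O_P(N^{-1/2})$, and $P_F$ satisfies every logistic model with an intercept. Theorems 1 and 2 therefore give the main conclusion.

**Corollary 1.** Fix $r\in[1,2]$ and a logistic missingness model with bounded regressors and an intercept. Consider the laws that satisfy Assumption 1 and this model and have $F\in\mathcal F_r$. An $s$-honest interval that is efficient at all of them exists if and only if $s>s_r$.

For $s\le s_r$, the two theorems also identify $s/(2s_r)$ as the best exponent that can be guaranteed for the length at all these laws.

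As an example, suppose the outcome regressions have bounded second derivatives, so that $s=2$. Root-$N$ length under all missingness mechanisms allows at most four continuous covariates. A checked logistic model allows five with any covariate distribution, and seven with a square-integrable density.

With eight, Theorem 2(i) applies even if the covariates are pure noise and the outcomes are missing completely at random. Every honest interval is then longer than the unadjusted Wald interval by an unbounded factor, with limiting probability at least $1-2\alpha$. The principle that more covariates never harm thus has an exact limit once the missingness model must be checked against them.

## 3. Honest inference without a working missingness model

### 3.1. Overview and construction

When $p_z$ is rough, no fit meets the rate in Theorem 1(ii). We therefore use noisy local weights whose *expectation* is accurate, and check that expectation. To do so, we give each marked unit its own independent copy of the weights.

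Let $j_0$ be the largest level with $k:=k_{j_0}\le N/t^{16}$. A *batch* consists of $t^{10}$ units from one level-$j_0$ cell $A$. It yields the least-squares fit of $D_z$ on $u_A$, clipped to $[0,1]$ and set to zero if the design is singular. A *block* consists of $t^2$ batches from one cell, with fits $\check\pi_1,\dots,\check\pi_{t^2}$. Its weight function is
$$\check\omega_z(x)=\sum_{l=0}^{t^2}\prod_{i=1}^l\{1-\check\pi_i(x)\}\ \in[1,t^2+1]. \tag{4}$$
This is a truncated geometric series for $1/\pi_z$. Using independent factors avoids the bias that comes from inverting a noisy estimate.

**Algorithm 2.**

1. Split the units as in Algorithm 1.
2. In each cell $A$, regress $Y$ on $u_A$ among the fold-1 units with $D_z=1$, giving $\hat\mu_z$. Check that every cell has at most $tn/k$ fold-1 units, and that every matrix $\sum_iD_{zi}u_A(X_i)u_A(X_i)^{\mathsf T}$ has least eigenvalue at least $n/(tk)$.
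3. Divide the fold-2 units of each cell, in index order, into blocks. The first block of each cell defines $\hat\omega_z$ on that cell.
4. From fold 3, take disjoint auxiliary and marked samples of size $n'=\lfloor N/t^{14}\rfloor$. Give each marked unit the next unused block of its cell, and the corresponding mark $D_z\check\omega_z(X)-1$. Compute $B_z$ from (2) with sample size $n'$.
5. If a check fails or a cell runs out of blocks, report $[-1,1]$.
6. Otherwise let $\hat\nu_z$ be the main-sample mean of $\{D_z\hat\omega_z(X)-1\}u_{j_0}(X)$. Report (3) with $\tilde\omega=\hat\omega$, widened on each side by $t^3(k/N)^{1/2}(|\hat\nu_1|+|\hat\nu_0|)$.

### 3.2. Asymptotic justification

Let $\mathcal P(s,\beta,L)$ contain the laws in $\mathcal P(s,L)$ with $p_z\in\mathcal H(\beta,L)$ and $1/L\le dF/d\lambda\le L$.

**Theorem 3.** The interval of Algorithm 2 is $s$-honest. If $s>d/4$, it is efficient uniformly over $\mathcal P(s,\beta,L)$ for every $L$ and every $\beta>0$ with $s+\beta>d/2$.

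Algorithm 2 uses neither $\beta$ nor $L$, and needs no smoothness of the covariate density. For $s>d/4$, it is efficient over the same range of $(s,\beta)$ as the estimator of Liu et al. (2017). It also keeps its coverage when the conditions on $p_z$ and $F$ behind that efficiency fail.

Both inequalities are needed, apart from the boundary $s+\beta=d/2$. Theorem 2(i) excludes $s\le d/4$, however large $\beta$ is. For $s+\beta<d/2$, Robins et al. (2009, Theorem 3.1) show that a mean with outcomes missing at random cannot be estimated uniformly faster than $N^{-2(s+\beta)/(2s+2\beta+d)}$. Their bound transfers to trials, because one can generate a trial from their data by drawing $Z$ and simulating $(R,RY)$ for the control units from a known law.

## 4. Further discussion on the role of the outcome model

The uniform coverage above rests on Assumption 1 and on a lower bound for the smoothness of the outcome regressions. The algorithms check neither. Given these two, Corollary 1 says exactly when a logistic missingness model can serve only to gain precision, as working models do in trials with complete data.

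The results are asymptotic. The powers of $\log N$ were chosen to shorten the proofs, and they make both intervals far too conservative at usual trial sizes. We make no claim about finite-sample performance. Practical constants, the exact logarithmic factors for $s\le s_r$, and the boundary $s+\beta=d/2$ remain open.

---

# Supplementary material

Section S1 proves three lemmas. Sections S2–S4 prove Theorems 1–3.

Throughout, $N$ is large and $h=2^{-j_0}$. The constants $c,C>0$ may change from line to line and do not depend on $N$. Matrix norms are operator norms. We use two published results.

**Matrix Chernoff bound** (Tropp 2012, Theorem 1.1). Let independent positive semidefinite $q\times q$ matrices have norms at most $a$, and let their expected sum be $\succeq bI$. Then their sum is $\succeq bI/2$ with probability at least $1-qe^{-b/(8a)}$.

**Least-squares bound** (Györfi et al. 2002, Theorem 11.5, applied to a subset of a linear space). Let the response and all functions in a class be bounded by $t\ge1$, and let the class lie in a linear space of dimension $\ell$. The least-squares fit $\hat f$ of the regression function $f$ from $n$ observations satisfies, in $L^2$ of the design law,
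$$E\|\hat f-f\|^2\le Ct^4\ell\,\frac{\log n}{n}+2\inf_{g\text{ in the class}}\|g-f\|^2.$$

## S1. Lemmas

Let $\Pi_jf$ equal, on each level-$j$ cell, the degree-$m$ Taylor polynomial of $f$ at the lower corner. For $f\in\mathcal H(s,L)$, Taylor's theorem gives
$$\|f-\Pi_jf\|_\infty\le CL2^{-js}. \tag{S1}$$
All norms on polynomials of degree at most $m$ on the unit cube are equivalent. Hence the coefficient blocks of $\Pi_jf$ have norm at most $CL$, and those of $\Pi_jf-\Pi_{j-1}f$ have norm at most $CL2^{-js}$.

In Lemmas S1 and S2, the auxiliary and marked samples are independent. Each is independent and identically distributed with covariate law $F$. Also $|\xi|\le t^2$, $N/t^{15}\le n\le N$ and $k_{j_0}\le N$. For $g=\theta^{\mathsf T}u_{j_0}$ define
$$\|g\|_*^2=|\theta|^2/n+n^{-1}\sum_ig(X_i')^2+\|g\|_F^2.$$

**Lemma S1 (validity of the imbalance bound).** With probability at least $1-C/t$, the following holds simultaneously for all $L$, all $f\in\mathcal H(s,L)$ and all level-$j_0$ polynomials $g$:
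$$\big|E[\xi\{f(X)-g(X)\}]\big|\le\big(CL+h^{-s}\|g-\Pi_{j_0}f\|_*\big)B.$$
Here $C$ depends only on $s$ and $d$.

*Proof.* Condition on the auxiliary sample, fix $j$, and drop it from the notation. Put
$$\nu=E\{\xi u(X)\},\qquad Q=\nu^{\mathsf T}M^{-1}\nu,\qquad H=M^{-1/2}E\{u(X)u(X)^{\mathsf T}\}M^{-1/2},\qquad V=\operatorname{tr}(H^2).$$
Then $E\hat Q=Q$, $E\hat V=V$ and $\|H\|\le V^{1/2}$. We first show that $nQ\le\Delta^2$ with high probability. This is trivial if $V=0$, so let $V>0$.

A U-statistic with symmetric kernel $U_{12}$ has variance at most
$$4n^{-1}E\{E(U_{12}\mid\text{unit }1)^2\}+4n^{-2}EU_{12}^2.$$

For $\hat Q$, the first expectation is $E\{\xi^2(u^{\mathsf T}M^{-1}\nu)^2\}\le t^4\|H\|Q$, and the second is at most $t^4V$. With $a=t^4V^{1/2}/n$, this gives
$$\operatorname{var}(\hat Q)\le4aQ+4a^2. \tag{S2}$$
Since $(Q/2+t^2a)^2\ge t^2(aQ+a^2)$, Chebyshev's inequality gives $Q\le2|\hat Q|+2t^2a$ except with probability $4/t^2$.

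For $\hat V$, we have $|K|\le1$ and $\sup_xEK(x,X)^2\le\|H\|$. Hence $\operatorname{var}(\hat V)\le4V^{3/2}/n+4V/n^2$. If $nV^{1/2}\ge t^2$, then $\hat V\ge V/2$ except with probability $32/t^2$. Otherwise $V^{1/2}<t^2/n$. In both cases, outside an event of that probability,
$$V^{1/2}\le(2\hat V)^{1/2}+t^2/n.$$

There are $O(t)$ levels. So, with probability at least $1-C/t$, we have $nQ_j\le\Delta_j^2$ at all of them. On this event, the Cauchy–Schwarz inequality gives, for all $\theta$,
$$|E\{\xi\,\theta^{\mathsf T}u_j(X)\}|\le(\theta^{\mathsf T}M_j\theta/n)^{1/2}\Delta_j. \tag{S3}$$
The left side is also at most $t^2\|\theta^{\mathsf T}u_j\|_F$. Now write
$$f-g=(\Pi_{j_0}f-g)+\sum_{j=j_0+1}^J(\Pi_jf-\Pi_{j-1}f)+(f-\Pi_Jf).$$

The first term contributes at most $\|g-\Pi_{j_0}f\|_*\min(t^2,\Delta_{j_0})$. The $j$th summand has $\theta^{\mathsf T}M_j\theta\le(k_j+n)(CL2^{-js})^2$, so it contributes at most $CL$ times the $j$th term of (2). By (S1), the last term contributes at most $CLt^22^{-Js}$. Summing proves the lemma. ∎

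**Lemma S2 (size of the imbalance bound).** If $F\in\mathcal F_r$ and $|E(\xi\mid X)|\le\kappa$ almost surely, then
$$B=\tilde O_P\Big\{h^s\kappa+h^{s-d/4}N^{-1/2}+N^{-s/(2s_r)}\big(1+\kappa N^{(2-r)/(6-2r)}\big)\Big\}.$$
The bound is uniform over $F$ when $r=1$, and over densities with bounded $L^r$ norm when $r>1$.

*Proof.* At level $j$, Jensen's inequality gives
$$\sum_AF(A)^r\le Ck_j^{1-r}, \tag{S4}$$
which is trivial for $r=1$.

The matrices $M$ and $H$ are block diagonal. Put $\Sigma_A=E(u_Au_A^{\mathsf T})$ and $\Gamma=n\Sigma_A+t^2I$. The $n$ matrices
$$\Gamma^{-1/2}\{u_A(X_i')u_A(X_i')^{\mathsf T}+t^2I/n\}\Gamma^{-1/2}$$
have norms at most $2/t^2$ and expected sum $I$. The matrix Chernoff bound therefore gives $n\Sigma_A\preceq2t^2M_A$ except with probability $qe^{-t^2/16}$.

There are $O(N^2)$ cells at levels up to $J$, so this holds for all of them with probability tending to one. Since $M_A\succeq I$ and $\|\Sigma_A\|\le F(A)$, we then have
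$$\|H_A\|\le\min\{2t^2/n,F(A)\}\le(2t^2/n)^{2-r}F(A)^{r-1}.$$

Next, $(\theta_A^{\mathsf T}\nu_A)^2\le\kappa^2F(A)\,\theta_A^{\mathsf T}\Sigma_A\theta_A$ for every $\theta_A$. Hence $Q\le\kappa^2\sum_AF(A)\|H_A\|$. Also $V\le q\sum_A\|H_A\|^2$. With (S4), these give
$$Q=\tilde O\{\kappa^2\min(N^{-1},N^{r-2}k_j^{1-r})\},\qquad V=\tilde O\{\min(k_jN^{-2},N^{r-2}k_j^{1-r})\}.$$

By (S2), $E|\hat Q|\le2Q+3a$. Also $E\hat V^{1/2}\le V^{1/2}$. Markov's inequality and a union bound give $\Delta_j^2=\tilde O_P(NQ+V^{1/2}+1/N)$, simultaneously in $j$.

Let $k_*=N^{(4-r)/(3-r)}\le N^2$. For $k_j\le k_*$, we have $k_j/N^2\le(k_j/k_*)^{(3-r)/2}$, and so
$$(1+k_j/n)^{1/2}\Delta_j=\tilde O_P\Big[\kappa\max(1,k_j/N)^{(2-r)/2}+\max\{k_j^{1/4}N^{-1/2},(k_j/k_*)^{(3-r)/4}\}\Big].$$
The two entries of the last maximum are equal at $k_j=N$, and the first is the larger below that point.

Multiply by $2^{-js}\asymp k_j^{-s/d}$. Each of the two resulting terms has a logarithm that is convex in $\log k_j$. It is therefore largest at $k_{j_0}$ or at $k_*$. Since $k_*^{-s/d}=N^{-s/(2s_r)}$, these endpoint values are the terms in the lemma. The levels with $k_j>k_*$ and the last term of (2) contribute $O(t^2k_*^{-s/d})$. ∎

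**Lemma S3 (the Wald component).** Let $\hat\psi$ be a function independent of the main sample and bounded by a fixed power of $t$. Let $\bar\psi$ and $\hat v$ be its main-sample mean and variance. Let $\tau'$ be its population mean, with the function held fixed.

(i) Uniformly over laws and such functions,
$$\mathbb P\big\{|\bar\psi-\tau'|\le c_\alpha(\hat v/N')^{1/2}+(2t)^{-1}N^{-1/2}\big\}\ge1-\alpha-o(1).$$

(ii) If $\|\hat\psi-\psi\|_{L^2(P)}=o_P(1)$, then $\hat v=v+o_P(1)$ and
$$\bar\psi=N^{-1}\sum_{i=1}^N\psi(O_i)+(\tau'-\tau)+o_P(N^{-1/2}).$$

*Proof.* (i) Condition on $\hat\psi$, and let $v'$ be its variance. If $v'\le N^{-1/4}$, Chebyshev's inequality bounds the failure probability by $Ct^2N^{-1/4}$. Otherwise the Berry–Esseen error is $\tilde O\{(Nv')^{-1/2}\}=o(1)$, and $E(\hat v/v'-1)^2=\tilde O\{(Nv')^{-1}\}=o(1)$.

(ii) By the conditional Chebyshev inequality, the centered main-sample mean of $\hat\psi-\psi$ is $o_P(N^{-1/2})$. By Markov's inequality, its sample second moment is $o_P(1)$. Finally, $\psi$ is bounded and $N'/N\to1$, so its main-sample and full-sample means differ by $o_P(N^{-1/2})$. ∎

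## S2. Proof of Theorem 1

### S2.1. Honesty

All bounds in this subsection are uniform over $\mathcal P(s,L)$.

The fit $\hat\mu_z$ comes from the least-squares regression of $D_zY$ on the functions $D_z\theta^{\mathsf T}u_{j_0}(X)$, which are bounded by $t$. The regression function is $D_z\mu_z(X)$. The least-squares bound gives
$$E\int\pi_z(\hat\mu_z-\mu_z)^2dF\le Ct^6k_{j_0}/N+2\inf_{\max_A|\theta_A|\le t}\|\theta^{\mathsf T}u_{j_0}-\mu_z\|_F^2. \tag{S5}$$

For large $N$, the polynomial $\Pi_{j_0}\mu_z$ is admissible in the infimum. Moreover, $k_{j_0}/N\asymp h^{2s}$ and $\pi_z\ge e_z/L$. Thus $E\|\hat\mu_z-\mu_z\|_F^2\le Ct^6h^{2s}$.

The blocks of $\hat\mu_z-\Pi_{j_0}\mu_z$ have norm at most $2t$, and fold 2 is independent of fold 1. Therefore
$$\|\hat\mu_z-\Pi_{j_0}\mu_z\|_*=O_P(t^3h^s).$$

Let $\hat\psi=\psi(\cdot;\hat\mu,\hat\omega)$, with $\bar\psi$ and $\tau'$ as in Lemma S3. Apply Lemma S1, conditionally on fold 1, to each term of (1). With probability tending to one,
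$$|\tau'-\tau|\le t^4(B_1+B_0). \tag{S6}$$

It remains to account for the refitted weights. The difference $\hat\tau-\bar\psi$ is a signed sum over $z$ of the main-sample means of
$$D_z(\tilde\omega_z-\hat\omega_z)(Y-\mu_z)+D_z(\tilde\omega_z-\hat\omega_z)(\mu_z-\hat\mu_z).$$
Both sets of weights depend only on the values of $(X,Z,R)$. Given those values, the first mean is centered with standard deviation $O(t/N)$. The second mean is at most $tN^{-1/2}$ times the main-sample mean of $|\mu_z-\hat\mu_z|$. Hence
$$\hat\tau-\bar\psi=O_P(t/N+t^4h^sN^{-1/2})=o_P(t^{-1}N^{-1/2}). \tag{S7}$$
Lemma S3(i), (S6) and (S7) prove part (i).

### S2.2. Length and efficiency

Under the conditions of (ii), $\kappa=\|\pi_z\hat\omega_z-1\|_{L^\infty(F)}=O_P(N^{-\delta})$. Apply Lemma S2 conditionally on fold 1, and consider its terms in turn.

- We have $h^s\kappa=O_P(N^{-1/2-\epsilon})$ for some $\epsilon>0$, because $\delta+s/(2s+d)>1/2$.
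- If $s>d/4$, then $h^{s-d/4}N^{-1/2}=O(N^{-1/2-\epsilon})$. If $s\le d/4$, then $h\ge N^{-1/d}$ bounds this term by $N^{-1/4-s/d}\le N^{-2s/d}\le N^{-s/(2s_r)}$.
- If $\delta\ge1/4$, then $\kappa N^{(2-r)/(6-2r)}=O_P(1)$. If $\delta<1/4$, the condition on $\delta$ forces $s>d/2$, and then
$$-\frac{s}{2s_r}+\frac{2-r}{6-2r}<-\frac1{3-r}\le-\frac12.$$

Thus, for some $\epsilon>0$,
$$t^4B_z=\tilde O_P\big(N^{-1/2-\epsilon}+N^{-s/(2s_r)}\big). \tag{S8}$$
This derivation used no property of $\mu_z$. Since $\hat v=\tilde O(1)$, it gives the stated length when $s\le s_r$.

Now let $s>s_r$. Then (S8) is $o_P(N^{-1/2})$, and so is $\tau'-\tau$, by (S6). Up to sign, the contribution of arm $z$ to $\hat\psi-\psi$ is
$$(1-D_z\hat\omega_z)(\hat\mu_z-\mu_z)+D_z(\hat\omega_z-\omega_z)(Y-\mu_z). \tag{S9}$$
Its $L^2(P)$ norm is $o_P(1)$. Lemma S3(ii) and (S7) prove part (ii).

### S2.3. A correct parametric model with arbitrary outcome regressions

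The fold-1 fit has error $O_P\{(t/N)^{1/2}\}$ in $L^\infty(F)$. Since $d/(4s+2d)<1/2$, the bound (S8) holds. The full-sample fit has error $O_P(N^{-1/2})$. So, with probability tending to one, no clipping occurs.

The conditional mean of $\mu_z(X)$ given the level-$j_0$ cell is admissible in (S5). It converges to $\mu_z$ in $L^2(F)$ by martingale convergence. Hence $\|\hat\mu_z-\mu_z\|_F=o_P(1)$. By (S9) and Lemma S3(ii), $\hat v=v+o_P(1)$.

By (1), the score $\psi(\cdot;\hat\mu,\omega)$ has population mean exactly $\tau$. Lemma S3(ii) shows that its main-sample mean is $N^{-1}\sum_i\psi(O_i)+o_P(N^{-1/2})$.

Let $\tilde\gamma$ be the full-sample coefficient and $\gamma$ the true one. By Taylor expansion, $\hat\tau$ differs from that main-sample mean by
$$\sum_z(2z-1)(\tilde\gamma-\gamma)^{\mathsf T}\frac1{N'}\sum_{i\in\text{main}}D_{zi}\,\partial_\gamma\omega_z(X_i;\gamma)\{Y_i-\hat\mu_z(X_i)\}+O_P(t/N).$$
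Given fold 1, each inner average has mean $O(\|\hat\mu_z-\mu_z\|_F)$ and variance $O(t^2/N)$. The difference is therefore $o_P(N^{-1/2})$. Together with (S8), this proves part (iii). ∎

## S3. Proof of Theorem 2

### S3.1. The perturbation

We perturb the law within a single label $g_0$ of positive probability. It can be chosen to be a missingness pattern that needs no padding.

Let $\phi$ be a smooth function with compact support in $(0,1)^d$, with $0\le\phi\le1$ and $c_\phi=\int\phi^2>0$. Select some level-$j$ cells within $g_0$. Let $\phi_j(x)=\phi\{2^j(w-w_A)\}$ on each selected cell $A$, and zero elsewhere. Give the cells independent uniform signs $\sigma_A$, and write $\sigma(x)=\sigma_A$ on $A$.

Define $P^\sigma$ by keeping $F$ and the control arm fixed and setting
$$p_1^\sigma=p_1(1+a\sigma\phi_j),\qquad\mu_1^\sigma=\mu_1+b(\sigma\phi_j-a\phi_j^2),\qquad b=\Lambda2^{-js}. \tag{S10}$$
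Here $a\in(0,1/2)$ is a constant with $p_1(1+a)\le1$, and $\Lambda>0$ is a constant to be chosen. The bumps have disjoint supports. So, for all large $j$, every $P^\sigma$ lies in $\mathcal P(s,L')$, with $L'$ depending on $\Lambda$ but not on $j$ or $F$.

Averaged over the sign, $p_1^\sigma$ equals $p_1$ and $p_1^\sigma\mu_1^\sigma$ equals $p_1\mu_1$. Since $Y(1)$ is binary, the law of one observation is affine in these two quantities. Therefore
$$\frac{dP^\sigma}{dP}(O)=1+\sigma(X)\eta(O),\qquad|\eta|\le1,\qquad E(\eta\mid X)=0, \tag{S11}$$
for a function $\eta$ that does not depend on the signs. The bound $|\eta|\le1$ holds because $1+\eta$ and $1-\eta$ are both nonnegative. The treatment effect changes by
$$\tau^\sigma-\tau=b\int\sigma\phi_j\,dF-ab\int\phi_j^2\,dF. \tag{S12}$$

Both parts use the following argument. Suppose that $\tau^\sigma\le\tau-\Delta$ with prior probability $1-o(1)$. Suppose also that the perturbed and unperturbed sample laws, averaged over the prior, are within $\varepsilon$ in total variation.

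By honesty, $\inf\mathcal I_N\le\tau-\Delta$ with probability at least $1-\alpha-o(1)$ under the perturbed law. Under the unperturbed law, this probability is smaller by at most $\varepsilon$. Under that law also $\sup\mathcal I_N\ge\tau$ with probability at least $1-\alpha-o(1)$. Hence, under the unperturbed law,
$$\mathbb P(|\mathcal I_N|\ge\Delta)\ge1-2\alpha-\varepsilon-o(1). \tag{S13}$$

### S3.2. Proof of part (i)

Fix a large $M$. Take the least $j$ with $k_j\ge MN^2$, and select all cells in $g_0$. Put $c_A=E\{\eta^21(X\in A)\}\le F(A)$.

By (S11), the second moment of the mixture likelihood ratio is
$$E_{\sigma,\sigma'}\Big(1+\sum_A\sigma_A\sigma'_Ac_A\Big)^N\le\prod_A\cosh(Nc_A)\le\exp\Big\{\frac{N^2}2\sum_AF(A)^2\Big\}\le e^{C/M}.$$
The last step is (S4) with $r=2$. Thus $\varepsilon=O(M^{-1/2})$, whatever the value of $\Lambda$.

The first integral in (S12) has mean zero and variance at most $\sum_AF(A)^2\to0$. The second tends to $c_\phi F(G=g_0)$. Indeed, it equals this value for large $j$ when the density is a dyadic step function, and such functions are dense in $L^1$.

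So (S13) holds with $\Delta=c\Lambda(MN^2)^{-s/d}$. Given $C$, choose $\Lambda$ so that $\Delta>CN^{-2s/d}$. Let $N\to\infty$ and then $M\to\infty$. ∎

### S3.3. Proof of part (ii)

**The covariate law.** Put $\rho=(4-r)/(3-r)$, so that $\rho s/d=s/(2s_r)$. Fix disjoint dyadic cells $E_1,E_2,\dots$ within $g_0$. Let $F$ equal $\lambda$ outside their union and $\lambda(E_l)F_l$ on $E_l$. The $F_l$ are independent random probability laws, and $F_l$ is built for a sample size $n=N_l$ chosen below.

Divide $E_l$ into $k$ equal dyadic cells, where $ln^\rho\le k<2^dln^\rho$, and put $y=n/k$. Independently declare each cell *heavy* with probability $y^r$, and *light* otherwise. Give heavy cells mass $1/n$ and light cells mass $1/k$, spread uniformly. Divide by the total mass $S$ to obtain $F_l$. Then
$$S\ge1,\qquad ES\le1+y^{r-1}\le2,\qquad\operatorname{var}(S)\le1/n.$$

The density of $F$ is at most $1/y$ on heavy cells and at most 1 on light cells. Hence $E\int_{E_l}(dF/d\lambda)^rd\lambda\le2\lambda(E_l)$, and $F\in\mathcal F_r$ almost surely.

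Fix $l$ and condition on all $F_{l'}$ with $l'\ne l$. We compare $P_F$ with its perturbation (S10) on the light cells of $E_l$, averaging both sample laws over $F_l$ and the signs.

**Total variation.** The mass $F(E_l)$ is fixed, and the two laws agree outside $E_l$. A sample of size $n$ can therefore be generated from $n$ observations drawn conditionally on $X\in E_l$, by the same rule under both laws.

Those observations can in turn be drawn at random from a Poisson process whose intensity is $2nS$ times their law. This fails with probability at most $\mathbb P\{\mathrm{Poisson}(2n)<n\}=o(1)$. It suffices to compare the two mixed Poisson processes.

In these processes the cells are independent. A cell has a Poisson count with mean 2 if it is heavy and $2y$ if it is light. Given a count $i$ in a light cell, (S11) shows that the sign-averaged likelihood ratio is
$$\tfrac12\prod_{i'=1}^i\{1+\eta(O_{i'})\}+\tfrac12\prod_{i'=1}^i\{1-\eta(O_{i'})\}.$$
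This equals 1 for $i\le1$, and always lies within $2^i$ of 1.

Without the perturbation, the observations in heavy and light cells have the same law given the count. In the denominator of the chi-squared divergence, keep only the heavy component. The divergence for one cell is then at most
$$\sum_{i\ge2}\frac{\{(2y)^i/i!\}^2\,4^i}{y^re^{-2}2^i/i!}=\frac{e^2}{y^r}\sum_{i\ge2}\frac{(8y^2)^i}{i!}\le Cy^{4-r}.$$
Now $ky^{4-r}=n^{4-r}/k^{3-r}\le1/l$. The divergence over all cells is thus at most $e^{C/l}-1$. So $\varepsilon\le Cl^{-1/2}+o(1)$ as $n\to\infty$, with $C$ an absolute constant.

**Separation.** With probability tending to one, $S\le3$. The fraction of light cells tends to one, and their average sign tends to zero. By (S12), with probability tending to one,
$$\tau^\sigma-\tau\le-\lambda(E_l)\,ab\,c_\phi/4\le-c_l\Lambda n^{-\rho s/d},$$
where $c_l>0$ depends on neither $n$ nor $\Lambda$. Take $\Lambda=l/c_l$. Note that $\tau=0$ under every $P_F$, so (S13) applies.

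**A fixed law.** Honesty is uniform in $F$. We may therefore choose $N_l>N_{l-1}$, without reference to the other $F_{l'}$, so that all the $o(1)$ terms above are at most $1/l$. Then (S13) gives
$$E\,P_F\big(|\mathcal I_{N_l}|\ge lN_l^{-s/(2s_r)}\big)\ge1-2\alpha-Cl^{-1/2},$$
where the expectation is over $F$.

By the reverse Fatou lemma, the limit superior over $l$ of the inner probability has expectation at least $1-2\alpha$. It is therefore at least $1-2\alpha$ for some realization $F\in\mathcal F_r$. ∎

## S4. Proof of Theorem 3

### S4.1. Honesty

All bounds in this subsection are uniform over $\mathcal P(s,L)$. The fallback interval $[-1,1]$ always covers $\tau$.

If some cell has $F(A)=0$, the check in step 2 fails almost surely. If some cell has $F(A)>2t/k$, it fails with probability $1-o(1)$, by Chebyshev's inequality for the count in that cell. We may thus assume $0<F(A)\le2t/k$ for every cell.

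**An equivalent experiment.** For each cell $A$, take an infinite independent sequence of observations from $P(\cdot\mid X\in A)$. Generate fold 2 by drawing cell labels from $F$ and reading off these sequences in order.

Consider the version of the algorithm that takes its blocks directly from the sequences. It never runs out, and it agrees with Algorithm 2 whenever the latter does not run out. It suffices to bound the probability that this version passes the check and misses $\tau$.

Fix an arm and drop the subscript $z$. Let $\bar\pi(x)$ be the expected batch fit. By the independence of the factors in (4), the expected block weight is
$$\bar\omega(x)=\sum_{l=0}^{t^2}\{1-\bar\pi(x)\}^l. \tag{S14}$$
The restrictions of $\hat\omega$ to different cells are independent, with mean $\bar\omega$. Distinct marked units use distinct blocks. The marked pairs are therefore independent and identically distributed, with $|\xi|\le t^2$ and $E(\xi\mid X)=\pi\bar\omega-1$.

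**The outcome fit.** Condition on the fold-1 values of $(X,Z,R)$, and suppose they pass the check. Then the least-squares map sends responses bounded by 1 to coefficient blocks of norm at most $(tk/n)(tn/k)=t^2$. In particular, $\|\hat\mu\|_\infty\le t^2$.

Let $\bar\mu$ be the conditional mean of $\hat\mu$. Least squares reproduces polynomials. By (S1), the blocks of $\bar\mu-\Pi_{j_0}\mu$ therefore have norm at most $Ct^2h^s$. Since $k\le n'$,
$$\|\bar\mu-\mu\|_\infty+\|\bar\mu-\Pi_{j_0}\mu\|_*\le Ct^2h^s. \tag{S15}$$
The coefficient vector of $\hat\mu-\bar\mu$ has mean zero and covariance $\preceq(tk/n)I$.

**The bias.** Up to sign, the contribution of this arm to (1) is $T_1+T_2+T_3$, where
$$T_1=\int(\pi\bar\omega-1)(\mu-\bar\mu)\,dF,\qquad T_2=\int\pi(\hat\omega-\bar\omega)(\mu-\bar\mu)\,dF,\qquad T_3=\int(\pi\hat\omega-1)(\bar\mu-\hat\mu)\,dF.$$

By Lemma S1 and (S15), $|T_1|\le t^4B$ with probability tending to one.

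The term $T_2$ is a sum of independent centered cell contributions, each bounded by $Ct^4h^sF(A)$. Its variance is at most $Ct^8h^{2s}\max_AF(A)=\tilde O(h^{2s}/N)$. So $T_2=o_P(t^{-1}N^{-1/2})$.

For $T_3$, put $\nu=\int(\pi\hat\omega-1)u_{j_0}\,dF$. Given $\hat\omega$, the term $T_3$ is centered with variance at most $(tk/n)|\nu|^2$. Hence $|T_3|\le t^3(k/N)^{1/2}|\nu|$ except with probability $O(t^{-4})$. Moreover, $E|\hat\nu-\nu|^2\le t^4/N'$ and $k/N\le t^{-16}$, so
$$t^3(k/N)^{1/2}|\hat\nu-\nu|=O_P(t^{-3}N^{-1/2}). \tag{S16}$$

Combining the two arms, with probability tending to one,
$$|\tau'-\tau|\le\sum_z\big\{t^4B_z+t^3(k/N)^{1/2}|\hat\nu_z|\big\}+(2t)^{-1}N^{-1/2}. \tag{S17}$$
The fitted score is bounded by $Ct^4$. Lemma S3(i) now proves honesty.

### S4.2. Efficiency

All bounds are now uniform over $\mathcal P(s,\beta,L)$. Replace $\beta$ by $\min(\beta,s)$, enlarging $L$ if necessary. Since $s>d/4$, we still have $s+\beta>d/2$.

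**The fallback is not used.** The density bounds give $F(A)\asymp1/k$ and $E(u_Au_A^{\mathsf T}\mid X\in A)\succeq cI$. Also $\pi\ge c$ and $n/k\asymp t^{15}$.

Apply the scalar and matrix Chernoff bounds, with a union bound over cells. With probability tending to one, the check in step 2 passes, and every cell has at least $ct^3$ blocks and at most $Ct^2$ marked units. No cell then runs out of blocks.

**The weights.** Except with probability $Ce^{-ct^{10}}$, the Gram matrix of a batch is $\succeq ct^{10}I$. On this event, the unclipped batch fit has three properties, uniformly on its cell.

- It is bounded by a constant.
- Its mean given the batch covariates is within $Ch^\beta$ of $\pi$. This holds because the fit reproduces the Taylor polynomial of $\pi$, whose degree is at most $m$.
- It is within $Ct^{-4}$ of that mean, except with probability $Ce^{-t^2}$. This follows from Hoeffding's inequality for each coefficient.

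Since $c\le\pi\le\max_ze_z<1$, clipping is inactive outside these exceptional events. Therefore $\|\bar\pi-\pi\|_\infty\le Ch^\beta$. By (S14), $\bar\omega=\{1-(1-\bar\pi)^{t^2+1}\}/\bar\pi$, and so
$$\|\pi\bar\omega-1\|_\infty\le Ch^\beta. \tag{S18}$$

By a union bound, with probability tending to one, all batch fits that enter $\hat\omega$ are within $Ct^{-4}$ of $\pi$. Bounding (4) above and below by geometric series gives
$$\|\hat\omega-\omega\|_\infty=O_P(t^{-4}). \tag{S19}$$

**The added width.** We have $h=\tilde O(N^{-1/d})$. Lemma S2 with $r=2$ and (S18) gives
$$t^4B=\tilde O_P\big(N^{-(s+\beta)/d}+N^{-1/4-s/d}+N^{-2s/d}\big)=o_P(N^{-1/2}).$$
By (S19),
$$|\nu|^2\le\|\pi\hat\omega-1\|_\infty^2\sum_AF(A)^2=O_P(t^{-8}/k).$$
With (S16), this gives $t^3(k/N)^{1/2}|\hat\nu|=o_P(N^{-1/2})$. Thus everything added to the Wald half-width is $o_P(N^{-1/2})$. By (S17), so is the bias $\tau'-\tau$.

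**The center and the variance.** By (S15) and the covariance bound that follows it,
$$\|\hat\mu-\mu\|_F^2=O_P(t^4h^{2s}+tk/n)=o_P(1).$$
Together with (S9) and (S19), this gives $\|\hat\psi-\psi\|_{L^2(P)}=o_P(1)$. The true score $\psi$ is bounded uniformly over the class, so Lemma S3(ii) applies uniformly. This completes the proof. ∎
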